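\documentclass{article}
\usepackage[a4paper, total={5.8in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Ex}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pro}{\Pr\nolimits_o}

\title{Rigid Filters and the Limits of\\ Convergent Representations in Transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}

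\begin{document}
\maketitle

\begin{abstract}
We ask whether two models that predict the same process almost optimally must have a common approximate quotient. We allow arbitrary nonlinear state updates, measure accuracy by next-symbol loss, and measure the error of a homomorphism on average over the data. The answer is negative, already for a hidden Markov model with two states. For such a model we prove that the Bayes filter, run at any sufficiently high finite precision, is \emph{rigid}: every approximate homomorphism out of it whose average error is below a fixed constant is injective on most of its states. Hence filters of sufficiently different precisions have no common quotient, although they are arbitrarily accurate after every history and optimal for their size up to a constant factor. A random two-state model with $m$ outputs behaves in the same way for filters with up to $e^{\Omega(m)}$ states. In contrast, convergence holds for every controlled process once the models keep track of time. All such models with excess loss $\varepsilon$ reduce to a single finite transducer with error $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$. When the nonzero output probabilities are bounded below the error is $O(1/\log(1/\varepsilon))$, and we prove that this rate is optimal.
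\end{abstract}

\section{Introduction}

Neural networks trained separately on similar data often develop related internal representations. The Platonic Representation Hypothesis \cite{huh} proposes that this agreement grows as models improve, and lists a bias towards simple solutions among its causes. For sequence models there is a natural candidate for the limit. Every controlled stochastic process has a minimal predictive implementation, its $\epsilon$-transducer, and every other predictive implementation maps onto it by a homomorphism \cite{barnett,rosas}. Transformers trained on hidden Markov models have been found to encode the corresponding belief states \cite{shai}.

Trained models are never exact, so this explanation needs a robust version. Cifuentes \cite{cif} introduced approximate homomorphisms of transducers for this purpose. That paper rules out convergence for general transducers, proves it for minimal linear transducers near a process of finite rank, and proves it for predictive transducers under two hypotheses. The first is that the models are accurate about the entire infinite future after every history. The second is that distinct predictive states of the process are uniformly separated. Its counterexample for predictive transducers relies on a history of vanishing probability. Among its open directions are nonlinear models, homomorphisms that may fail on a small set of states, and the shape of the resulting order on world models.

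Training controls only an average of next-symbol errors, and the separation hypothesis fails for every finite hidden Markov model with infinitely many predictive states. This leaves the main question open:
\begin{quote}
\emph{Do all models with almost optimal loss on a process share an approximate common quotient, once rare events are ignored?}
\end{quote}

\paragraph{Our Contributions.}
We define homomorphisms with a global error and prove the following.
\begin{enumerate}
\item The answer is negative. There are a two-state hidden Markov model and a constant $\delta_0>0$ such that its Bayes filter, rounded to any sufficiently fine grid, cannot be compressed: a homomorphism with global error $\delta_0$, into any transducer, is injective on states carrying $99\%$ of the probability (Theorem~\ref{thm:rigid}). The filter therefore has no common quotient with any substantially smaller model.
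\item This behaviour is typical. It holds with high probability for a two-state model with $m$ outputs and independent random weights, for all filters with up to $\Omega(m)$ bits of precision.
\item For the original worst-case notion of \cite{cif}, the predictive transducers near our fixed model have no approximate minimum in any of the three metrics used there. In particular the separation hypothesis cannot be removed (Corollary~\ref{cor:minima}).
\item The answer becomes positive, for every process, if the state of each model determines the current time (Theorem~\ref{thm:clock}). No assumption on rank, mixing, separation or model size is needed. The rate is logarithmic in the loss, and this cannot be improved (Theorem~\ref{thm:clocklower}).
\end{enumerate}

The filters in our negative results are accurate after every history, and no model of the same size has a loss smaller by more than a constant factor. So neither rare events nor wasted capacity cause the failure. They also converge in the linear sense of \cite{cif}. Two models can thus agree on the geometry of beliefs to any accuracy while their state machines have no common coarse-graining.

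Section~\ref{sec:types} introduces the models and Section~\ref{sec:global} the notion of global error. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their limitations. The proofs are in the Appendix.

\paragraph{Related work.}
The closest work is \cite{cif}, which builds on the exact theory of \cite{barnett,rosas}. Wieczy\'nski \cite{wie} proves that finite $\epsilon$-machines are stably determined by their block distributions, assuming bounds on the number of states, on their probabilities and on their separation. Approximate homomorphisms of decision processes go back to \cite{ravindran}, and errors averaged over a data distribution appear in \cite{gelada}. The trade-off between size and accuracy for quantized beliefs is studied in \cite{marzen,feng}. We are not aware of earlier lower bounds on the approximate quotients of a quantized filter.

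Our fixed model uses the restricted spectral gap for M\"obius maps of Bourgain and Yehudayoff \cite{by}, in the form proved by Boutonnet, Ioana and Salehi Golsefidy \cite{bisg}. The random model needs only matrix concentration \cite{tropp}, in the spirit of the Alon--Roichman theorem \cite{ar}. Pruning a faulty expander to a reliable core is a standard device \cite{upfal}. Using a spectral gap to carry an identification from small scales to large ones is in the spirit of Popa's rigidity arguments \cite{popa}. The positive theorem combines the idea of a Rokhlin tower with rounding to a randomly shifted grid, as used in replicable learning \cite{ilps}.

\section{Types of transducers}\label{sec:types}

\subsection{Standard and predictive transducers}

We recall the notions we need from \cite{cif}. Fix finite sets $\cA$ of actions and $\cO$ of outputs, and let $\Sigma=\cA\times\cO$. A \textbf{transducer} has a countable state set $\cS$, an initial distribution, and a kernel $\kappa(s',o\mid s,a)$. It implements an \textbf{interface} $\cI$, which assigns a law $D_\cI(\mathbf a)$ on $\cO^n$ to each $\mathbf a\in\cA^n$. For a history $h\in\Sigma^*$ of positive probability, $\cI^h$ is the interface conditioned on $h$, and $\cI(\cdot\mid h,a)$ is the law of the next output.

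A transducer implementing $\cI$ is \textbf{predictive} if, after each such $h$, every state of positive posterior probability generates $\cI^h$. The $\epsilon$-transducer $\mathsf E(\cI)$ is the predictive transducer whose states are the distinct interfaces $\cI^h$.

For a map $\phi$ from the states of $T$ to those of $M$, put
\[
\err_\phi(s,a)=\bigl\|(\phi\times\id)_*\kappa_T(\cdot,\cdot\mid s,a)-\kappa_M(\cdot,\cdot\mid\phi(s),a)\bigr\|_\TV .
\]
The map is a \textbf{$\delta$-reduction} if it is surjective, $\err_\phi\le\delta$ everywhere, and it sends the initial distribution of $T$ to within $\delta$ of that of $M$. A \textbf{$\delta$-minimum} of a set of transducers is a member that receives a $\delta$-reduction from every member. Interfaces are compared by
\begin{gather*}
d_\infty(\cI,\cJ)=\sup_{\mathbf a}\|D_\cI(\mathbf a)-D_\cJ(\mathbf a)\|_\TV,\qquad
d_{\mathrm{res}}(\cI,\cJ)=\sup_h d_\infty(\cI^h,\cJ^h),\\
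d_\gamma(\cI,\cJ)=\sum_{n\ge0}\gamma^n\sup_{\mathbf a\in\cA^n}\|D_\cI(\mathbf a)-D_\cJ(\mathbf a)\|_\TV\qquad(0<\gamma<1),
\end{gather*}
where $d_{\mathrm{res}}=1$ if the supports differ. Thus $(1-\gamma)d_\gamma\le d_\infty\le d_{\mathrm{res}}$.

\subsection{Predictors and clocks}

\begin{definition}
A \textbf{predictor} $T$ consists of a countable state set, an initial state, an update map $(s,\sigma)\mapsto s\cdot\sigma$ for $\sigma\in\Sigma$, and output laws $\mu(\cdot\mid s,a)$. We identify it with the predictive transducer with kernel $\mu(o\mid s,a)\mathbf 1\{s'=s\cdot(a,o)\}$, and write $s_T(h)$ for its state after the history $h$.

The predictor is \textbf{clocked} if each state has a \emph{time}, which is $0$ for the initial state and increases by one with every update. Its \emph{width} is the supremum of the number of states sharing a time.
\end{definition}

The update map is arbitrary, so every deterministic recurrent network defines a predictor on its reachable states. Adding a step counter to $T$ gives a clocked predictor $T^{\mathrm{clk}}$ with states $(s,t)$.

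Fix an interface $\cI$, which generates the data, and a horizon $n$. Let $H_t$ be the history of length $t$ produced by $\cI$ under independent uniform actions. Let $H$ be $H_t$ at an independent uniform time $t\in\{0,\dots,n-1\}$, and let $a$ be a further uniform action. The \textbf{excess loss} of $T$ is
\[
\Ex\,\mathrm{KL}\bigl(\cI(\cdot\mid H,a)\,\big\|\,\mu(\cdot\mid s_T(H),a)\bigr).
\]
This is the cross-entropy per symbol minus its optimal value. Logarithms are natural.

\subsection{Two-state sources and their filters}

Our negative results use a single action, which we omit from the notation.

\begin{definition}
A \textbf{two-state source} with $m=|\cO|$ outputs is given by weight matrices $W^o\in[1,2]^{2\times2}$, $o\in\cO$. It is the transducer with states $\{0,1\}$, uniform initial distribution and kernel
\[
\kappa(j,o\mid i)=W^o_{ij}/Z_i,\qquad Z_i=\sum_{o,j}W^o_{ij}.
\]
A \textbf{random source} has its $4m$ weights independent and uniform in $[1,2]$.
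\end{definition}

If the hidden state is $1$ with probability $x$, then the law of the next output and the updated belief are
\[
p(o\mid x)=\sum_j\bigl[(1-x)\kappa(j,o\mid0)+x\kappa(j,o\mid1)\bigr],\qquad
f_o(x)=\frac{(1-x)\kappa(1,o\mid0)+x\kappa(1,o\mid1)}{p(o\mid x)} .
\]
The \emph{contrast} of the source is $\chi=\|p(\cdot\mid0)-p(\cdot\mid1)\|_\TV$, so that $\|p(\cdot\mid x)-p(\cdot\mid x')\|_\TV=\chi|x-x'|$.

\begin{definition}
For $N\ge12$, the \textbf{filter of precision $N$} is the predictor $B_N$ with states $\cS_N=\mathbb Z\cap[N/4,3N/4]$, initial state $\lfloor N/2\rfloor$, and
\[
s\cdot o=\lfloor Nf_o(s/N)\rfloor,\qquad\mu(o\mid s)=p(o\mid s/N).
\]
\end{definition}

This is Bayes' rule in fixed-point arithmetic. We keep unreachable states for convenience. Deleting them, as in \cite{cif}, does not affect our negative results, since a map defined on the reachable states can be extended arbitrarily.

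\begin{lemma}\label{lem:basic}
For $x\in[0,1]$ we have $\frac1{2m}\le p(o\mid x)\le\frac2m$ and $f_o(x)\in[\frac13,\frac23]$. Also $|f_o'|\le\frac12$ on $[\frac14,\frac34]$. After every history $h$, the number $s_{B_N}(h)/N$ is within $2/N$ of the true belief, and the divergence from the true output law to that of $B_N$ is at most $18/N^2$.
\end{lemma}

\section{Approximate homomorphisms with a global error}\label{sec:global}

We now let a homomorphism fail on states that the data rarely visit.

\begin{definition}\label{def:global}
Fix $\cI$ and $n$. A map $\phi$ from the states of a predictor $T$ to those of a transducer $M$ is a \textbf{global $\delta$-homomorphism} if
\[
\Ex\,\err_\phi(s_T(H),a)\le\delta .
\]
A family of predictors has a \textbf{common $\delta$-reduction} if there are a transducer $M$ and a global $\delta$-homomorphism $\phi_T$ from each member $T$ to $M$, such that any two members satisfy
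\[
\Pr\bigl[\phi_T(s_T(H))\ne\phi_{T'}(s_{T'}(H))\bigr]\le\delta .
\]
\end{definition}

Every $\delta$-reduction is a global $\delta$-homomorphism. The target $M$ may be infinite and need not be predictive. The last condition says that the models compute the same abstract state on the same input. It plays the role of surjectivity, by excluding the disjoint union of the models as a target.

\begin{example}\label{ex:window}
For a two-state source, let $T_k$ store the last $k$ outputs and predict by applying Bayes' rule to them from the belief $1/2$. For $k'\ge k$, forgetting the older outputs maps $T_{k'}$ onto $T_k$ and commutes with the updates. By Lemma~\ref{lem:basic} it changes the predictions by at most $2^{-k}$. So $\{T_{k'}:k'\ge k\}$ has a common $2^{-k}$-reduction. These models converge, but they use more than $m^k$ states to guarantee the accuracy $2^{-k}$.
\end{example}

\begin{example}\label{ex:linear}
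The filters converge linearly. Consider the linear map $\mathbb R^{\cS_N}\to\mathbb R^2$ sending the basis vector of $s$ to $(1-s/N,s/N)$. It preserves total mass, and apart from the rounding it carries the initial vector and transition matrices of $B_N$ to those of the source. The rounding costs at most $2/N$ in $\ell_1$ norm, so the map is a $(2/N)$-linear reduction in the sense of \cite{cif}.
\end{example}

\section{Approximate reductions between near-optimal predictors}\label{sec:results}

Throughout this section we fix $\tau\in(0,1/10]$, for instance $\tau=1/100$. The positive constants $\delta_0$, $c$ and $C$ depend only on $\tau$.

\subsection{Non-existence of common reductions}

Our main theorem says that every approximate homomorphic image of a filter contains a copy of most of the filter.

\begin{theorem}\label{thm:rigid}
There is a two-state source $\cI_*$ with rational weights such that the conclusion below holds in both of the following cases:
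\begin{enumerate}
\item[(i)] for $\cI_*$ and every $N\ge C$;
\item[(ii)] with probability tending to $1$ as $m\to\infty$, for a random source with $m$ outputs and all $C\le N\le e^{cm}$ simultaneously.
\end{enumerate}
Let $n\ge C\log N$, and let $\phi$ be a global $\delta_0$-homomorphism from $B_N$ to any transducer $M$. Then $\phi$ is injective on a set $G$ with $\Pr[s_{B_N}(H)\in G]\ge1-\tau$. Moreover, every set $D$ of at most $N/C$ states of $M$ satisfies
\[
\Pr[\phi(s_{B_N}(H))\in D]\le\tau .
\]
\end{theorem}

The constant $\delta_0$ does not shrink as $N$ grows, although neighbouring states of $B_N$ make predictions that differ by only $1/N$. Taking $D$ to be the image of a smaller model answers the question of the introduction.

\begin{corollary}\label{cor:main}
In either case of Theorem~\ref{thm:rigid}, and for $n\ge C\log N$, no predictor with at most $N/C$ states has a common $\delta_0$-reduction with $B_N$. In particular, for every sufficiently small $\varepsilon>0$ and every $n\ge C\log(1/\varepsilon)$, there are two finite predictors of $\cI_*$ with excess loss at most $\varepsilon$ and no common $\delta_0$-reduction.
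\end{corollary}

The two models are in fact sent to almost disjoint parts of $M$. So the conclusion would survive if Definition~\ref{def:global} asked only that their abstract states have similar distributions. The next proposition shows that restricting to economical models does not help either.

\begin{proposition}\label{prop:optimal}
In either case of Theorem~\ref{thm:rigid}, and for $n\ge C\log N$, every predictor with at most $N/C$ states has excess loss at least $c/N^2$. Hence the filters have optimal loss for their size, up to a constant factor.
\end{proposition}

The proof of Theorem~\ref{thm:rigid} follows the consequences of a single identification. Suppose that $\phi$ merges two states at which it is accurate. Since the updates contract, $\phi$ must then merge two adjacent states. Since the updates also form an expander, it must merge most adjacent pairs, so it is constant on most short intervals. Different outputs move these intervals to overlapping positions, which forces $\phi$ to be nearly constant on intervals twice as long. Eventually it merges states with visibly different predictions, a contradiction.

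This takes order $\log N$ steps, and adding up the errors would only rule out $\delta$ of order $1/\log N$. We use expansion again to remove the accumulated error after every step.

\subsection{Non-existence of \texorpdfstring{$\delta$}{delta}-minima for predictive transducers}

Theorem 4 of \cite{cif} shows that $\mathsf E(\cI)$ is an $\varepsilon$-minimum of the predictive transducers within $d_{\mathrm{res}}$-distance $\varepsilon$ of $\cI$, for small $\varepsilon$, when the distinct interfaces $\cI^h$ are uniformly separated. Without separation, no bound tending to zero is possible.

\begin{corollary}\label{cor:minima}
There is $\delta>0$ with the following property. For every $\varepsilon>0$ there are interfaces $\cJ_1,\cJ_2$ with $d_{\mathrm{res}}(\cI_*,\cJ_i)\le\varepsilon$ such that no transducer receives $\delta$-reductions from both $\mathsf E(\cJ_1)$ and $\mathsf E(\cJ_2)$. Hence, for each of $d_{\mathrm{res}}$, $d_\infty$ and $d_\gamma$, the predictive transducers within distance $\varepsilon$ of $\cI_*$ have no $\delta$-minimum.
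\end{corollary}

It is also asked in \cite{cif} when the order given by approximate reductions has a cut-point, that is, a model comparable with all the others. Near $\cI_*$ in $d_\gamma$, no finite model is one. Indeed, fix a finite transducer $M$ and let $N$ be large. Then $B_N$ is close to $\cI_*$ in $d_\gamma$ by Lemma~\ref{lem:basic}. By Theorem~\ref{thm:rigid} it has no $\delta_0$-reduction to $M$. It also has more than $N/C$ reachable states (take $\phi=\id$), so $M$ does not map onto it.

\subsection{Existence of common reductions for clocked predictors}

A shared clock lets the models agree on the few times at which the homomorphism will fail. This is enough to restore convergence for every interface.

\begin{theorem}\label{thm:clock}
Let $\cI$ be any interface, $n$ any horizon and $k\ge2$ an integer. Let $p_0\ge0$ be a lower bound on the nonzero probabilities $\cI(o\mid h,a)$, and put $q=\max\{p_0,1/(k|\cO|)\}$. If
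\[
0<\varepsilon\le\bigl(3k^4|\Sigma|^2\bigr)^{-3}\bigl(q/|\cA|\bigr)^{3k},
\]
then the family of all clocked predictors with excess loss at most $\varepsilon$ has a common $(3/k)$-reduction with a finite target. Hence it has a common $\delta$-reduction with
\[
\delta=O\!\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right),\qquad\text{and with}\quad
\delta=O\!\left(\frac1{\log(1/\varepsilon)}\right)\text{ if }p_0>0 .
\]
The first implied constant depends only on $|\Sigma|$, and the second only on $|\Sigma|$ and $p_0$.
\end{theorem}

The abstract state is the tree of a model's rounded predictions up to the next multiple of $k$. The rate is slow, but it is the true rate even for two hidden states.

\begin{theorem}\label{thm:clocklower}
In either case of Theorem~\ref{thm:rigid}, and for $n\ge C\log N$, no clocked predictor of width at most $N/C$ has a common $(\delta_0/\log N)$-reduction with $B_N^{\mathrm{clk}}$.

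Consequently, the infimum of the $\delta$ for which the clocked predictors of $\cI_*$ with excess loss at most $\varepsilon$ have a common $\delta$-reduction is $\Theta(1/\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $n\ge C\log(1/\varepsilon)$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

\textbf{Summary.} Near-optimal prediction does not force a common state machine, even approximately and on average. The filters of the single source $\cI_*$, at excess loss $\varepsilon$, show three different behaviours. They reduce to a common linear model with error $O(\sqrt\varepsilon)$. With a clock, they reduce to a common transducer with error of order $1/\log(1/\varepsilon)$. Without a clock, the error stays above a constant. This supports the suggestion in \cite{cif} that convergence should be sought at the level of linear structure.

\textbf{Limitations.} Our constant $\delta_0$ is very small and our output alphabets are large. We prove nothing about the particular small models used in experiments such as \cite{shai}, or about which predictors gradient descent finds. Example~\ref{ex:window} shows that restricted families of models can converge on the same source. Our homomorphisms are deterministic maps of states, as in \cite{cif,rosas}, and Example~\ref{ex:linear} shows that this matters.

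\textbf{Future work.}
\begin{itemize}
\item \textbf{Small alphabets}: decide whether rigidity occurs for a two-state model with two outputs, and whether a random source is rigid at all precisions.
\item \textbf{The universal rate}: decide whether the factor $\log\log(1/\varepsilon)$ in Theorem~\ref{thm:clock} is needed when there are very unlikely outputs.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Expanding sources}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The row sums of $W^o$ lie in $[2,4]$ and $Z_i\in[2m,4m]$, which bounds $p(o\mid x)$. We have $f_o(0),f_o(1)\in[\frac13,\frac23]$ and, with $r=p(o\mid1)/p(o\mid0)$,
\[
f_o(x)=f_o(0)+\bigl(f_o(1)-f_o(0)\bigr)\frac{rx}{1-x+rx}.
\]
The fraction lies in $[0,1]$ and has derivative $r/(1-x+rx)^2\le1/(4x(1-x))$. So $|f_o'|\le\frac49$ on $[\frac14,\frac34]$. Each update at least halves the error in the belief and then adds at most $1/N$, so the error never exceeds $2/N$. Each output probability is then wrong by at most $3/(mN)$. Bounding KL by the chi-square divergence gives $m\cdot(3/(mN))^2\cdot2m=18/N^2$.
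\end{proof}

Put
\[
K=384,\qquad\xi=\Bigl(\frac\tau{40K}\Bigr)^2,\qquad J=[\tfrac13+\xi,\tfrac23-\xi],\qquad X=\{s\in\mathbb Z:[\tfrac sN,\tfrac{s+1}N]\subset J\}.
\]
The interval $X\subset\cS_N$ is the bulk of the state space. For functions on $\cS_N$ we use $\|F\|_p^p=N^{-1}\sum_s|F(s)|^p$. The symbols $\Pro$ and $\Ex_o$ refer to a \emph{uniform} output.

Given $\lambda>0$, we say that $o$ \emph{splits $s\in X$ into $E$} if
\[
f_o'\ge\lambda\text{ on }[\tfrac14,\tfrac34],\qquad s\cdot o\in E,\qquad(s+1)\cdot o=s\cdot o+1 .
\]

\begin{definition}
A source is \textbf{$(\lambda,b,\eta)$-expanding at precision $N$} if, for every $F:\cS_N\to[0,\infty)$ and every $E\subset X$,
\begin{align}
\frac1N\sum_{s\in\cS_N}\bigl(\Ex_oF(s\cdot o)-K\|F\|_1\bigr)_+^2&\le\eta^2\|F\|_2^2,\tag{E1}\\
\frac1N\sum_{s\in X}\Bigl(\frac{2b|E|}N-\Pro[o\text{ splits }s\text{ into }E]\Bigr)_+^2&\le\eta^2.\tag{E2}
\end{align}
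\end{definition}

\begin{proposition}\label{prop:exist}
There are $\lambda,b\in(0,\frac12]$, depending only on $\tau$, such that the following hold for every $\eta>0$.
\begin{enumerate}
\item[(i)] Some source with rational weights and positive contrast is $(\lambda,b,\eta)$-expanding at every precision.
\item[(ii)] There is $c=c(\tau,\eta)>0$ such that, with probability tending to $1$, a random source is $(\lambda,b,\eta)$-expanding at all precisions $N\le e^{cm}$ and has contrast at least an absolute positive constant.
\end{enumerate}
\end{proposition}

We use two published results. An invertible matrix $W$ acts on the projective line $\mathbb P^1$ of row vectors by $g_W:v\mapsto vW$. We embed $[0,1]$ in $\mathbb P^1$ by $x\mapsto(1-x:x)$, and give $\mathbb P^1$ its rotation-invariant measure. Let $\pi(U)F=|g_U'|^{1/2}\,F\circ g_U$ be the resulting unitary representation of $\mathrm{SL}_2(\mathbb R)$ on $L^2(\mathbb P^1)$, with the derivative taken in the angle coordinate.

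\begin{fact}[{\cite[Corollary C]{bisg}, extending \cite{by}}]\label{fact:gap}
Every symmetric neighbourhood of the identity in $\mathrm{SL}_2(\mathbb R)$ contains a finite set $\mathcal T\subset\mathrm{SL}_2(\mathbb Q)$ such that $\frac1{2|\mathcal T|}\sum_{U\in\mathcal T}(\pi(U)+\pi(U^{-1}))$ has norm at most $\frac12$ on the orthogonal complement of a finite-dimensional subspace of $L^2(\mathbb P^1)$.
\end{fact}

\begin{fact}[{consequence of \cite[Theorem 1.6]{tropp}}]\label{fact:bern}
The average of $m$ independent centred random $R\times R$ matrices, each of operator norm at most $\Lambda$, has operator norm larger than $u\in(0,\Lambda]$ with probability at most $2R\exp(-mu^2/(3\Lambda^2))$.
\end{fact}

For $W\in[1,2]^{2\times2}$ and $x\in[0,1]$ we have, in the coordinate $x$,
\begin{equation}\label{eq:g}
g_W(x)=\frac{(1-x)W_{01}+xW_{11}}{(1-x)(W_{00}+W_{01})+x(W_{10}+W_{11})},\qquad\frac{|\det W|}{16}\le|g_W'(x)|\le1,
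\end{equation}
since $g_W'$ is $\det W$ divided by the squared denominator. We first treat a continuum of outputs.

\begin{lemma}\label{lem:ref}
There are $b_0\in(0,1]$ and a finite union $\Omega$ of closed nondegenerate boxes in $\{W\in(1,2)^{2\times2}:\det W>0\}$, with $\vol\Omega\ge\frac14$, such that for all $x\in[0,1]$ and all measurable $F\ge0$,
\[
\int_{[1,2]^{2\times2}}F(g_W(x))\,dW\le32\int_0^1F,\qquad\int_\Omega F(g_W(x))\,dW\ge b_0\int_JF .
\]
\end{lemma}

\begin{proof}
Use the volume-preserving coordinates $W_{00}$, $W_{10}$, $u=W_{01}$ and $v=W_{11}-W_{01}\in[-1,1]$. With $z=(1-x)W_{00}+xW_{10}$ we have $g_W(x)=(u+xv)/(z+u+xv)$, whose derivative in $u$ lies in $[\frac1{16},\frac12]$. Integrating first in $u$ gives the upper bound.

Fix $(x_0,y_0)\in[0,1]\times J$ and choose $z,z'\in(1,2)$ with $z'/(z+z')=y_0$. Take $W_{00}=W_{10}=z$, a small $v>0$, and $u=z'-x_0v$. This matrix lies in the open cube, has determinant $zv>0$, and sends $x_0$ to $y_0$. Surround it by a small closed box in the same open set. For $x$ near $x_0$ and $(W_{00},W_{10},v)$ near the chosen values, varying $u$ inside the box makes $g_W(x)$ cover a fixed neighbourhood of $y_0$. Hence the image of the volume on the box has density bounded below near $y_0$, uniformly for $x$ near $x_0$. By compactness, finitely many boxes serve all of $[0,1]\times J$. Swapping rows shows that $\{\det W>0\}$ has volume $\frac12$, so we can add boxes until the volume is at least $\frac14$.
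\end{proof}

Put $d_0=\min_\Omega\det$, $\lambda=d_0/32$, $L=\lceil3/\lambda\rceil\ge32$ and $b=b_0/(2L)$. Given $N$, put $R=LN$ and divide $[0,1)$ into \emph{cells} $[i/R,(i+1)/R)$. Let $I_0=[\frac18,\frac78]$, and write $P_WF=F\circ g_W$.

\begin{lemma}\label{lem:transfer}
Let $\omega$ be a measure giving mass $1/R$ to each cell. Suppose that, for every $F\ge0$ constant on cells, both functions
\begin{equation}\label{eq:transfer}
\Bigl(\frac1m\sum_oP_{W^o}F-128\int_0^1F\Bigr)_+,\qquad
\Bigl(b_0\int_JF-\frac1m\sum_{o:\,\det W^o\ge d_0}P_{W^o}F\Bigr)_+
\end{equation}
have norm at most $\eta'\|F\|_{L^2[0,1]}$ in $L^2(I_0,\omega)$. Then the source is $(\lambda,b,3\sqrt L\,\eta')$-expanding at precision $N$.
\end{lemma}

\begin{proof}
We have $f_o=g_{W^o}\circ w$, where $w(x)=xZ_0/((1-x)Z_1+xZ_0)$. Since $Z_0/Z_1\in[\frac12,2]$, we have $w'\ge\frac12$ and $w([\frac14,\frac34])\subset[\frac17,\frac67]$. So $\det W^o\ge d_0$ implies $f_o'\ge\lambda$. Let $\Gamma_s$ be the cell containing $w(s/N)$. These cells are distinct and lie in $I_0$, and by \eqref{eq:g}
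\begin{equation}\label{eq:close}
|g_{W^o}(x)-f_o(s/N)|\le1/R\qquad(x\in\Gamma_s).
\end{equation}

For (E1), extend $F$ by zero and put $\tilde F(y)=\sum_{|i|\le1}F(\lfloor Ny\rfloor+i)$. Then $\int\tilde F=3\|F\|_1$ and $\|\tilde F\|_{L^2}\le3\|F\|_2$. By \eqref{eq:close}, $F(s\cdot o)\le\tilde F(g_{W^o}(x))$ for $x\in\Gamma_s$. Since $1/N=L\,\omega(\Gamma_s)$, the hypothesis on the first function gives (E1).

For (E2), let $\tilde F$ be the indicator of the union of the cells $[\frac{y+1}N-\frac2R,\frac{y+1}N-\frac1R)$ over $y\in E$. Then $b_0\int_J\tilde F=2b|E|/N$ and $\|\tilde F\|_{L^2}\le1$. Suppose that $\det W^o\ge d_0$, that $x\in\Gamma_s$, and that $g_{W^o}(x)$ lies in the cell attached to $y$. By \eqref{eq:close}, $Nf_o(s/N)\in[y+1-\lambda,y+1)$. As $\lambda\le f_o'\le\frac12$, it follows that $s\cdot o=y$ and $(s+1)\cdot o=y+1$. So $o$ splits $s$ into $E$, and the hypothesis on the second function gives (E2).
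\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
We verify the hypothesis of Lemma~\ref{lem:transfer} with $\eta'=\eta/(3\sqrt L)$, assuming as we may that $\eta\le1$.

\emph{(i)} Let $\omega$ be Lebesgue measure. Regard $P_W$ as an operator on $L^2(\mathbb P^1)$, so that $P_{UW}=P_UP_W$, and let $\Lambda=\sup_\Omega\|P_W\|<\infty$. Fix $u>0$ and an integer $j$ with $2^{-j}\le u$. All $U\in\mathrm{SL}_2(\mathbb R)$ close enough to the identity satisfy
\begin{equation}\label{eq:near}
\|P_U-\pi(U)\|\le u,\qquad g_U(I_0)\subset[0,1],\qquad U\Omega\subset[1,2]^{2\times2}.
\end{equation}
Apply Fact~\ref{fact:gap} to a neighbourhood whose $j$-fold products satisfy \eqref{eq:near}. The operator it provides is the sum of an operator of norm at most $\frac12$ and one of finite rank. Its $j$-th power is thus the sum of an operator of norm at most $u$ and one of finite rank. This power is the average of $\pi(U_i)$ over a finite list of rational matrices $U_i$ satisfying \eqref{eq:near}. Hence the average $P$ of the operators $P_{U_i}$ can be written as $P'+P''$, with $\|P'\|\le2u$ and $P''$ of finite rank.

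Let $Q$ be the average of $P_W$ over $\Omega$. Choose a sequence of rational matrices $W_1,W_2,\ldots$ equidistributed in $\Omega$, and let $Q_k=\frac1k\sum_{l\le k}P_{W_l}$. For each $F$ the map $W\mapsto P_W^*F$ is norm-continuous, so $Q_k^*\to Q^*$ strongly. Since $P''$ has finite rank, $\|P''(Q_k-Q)\|\to0$. For large $k$ we conclude that
\[
\|PQ_k-PQ\|\le(4\Lambda+1)u .
\]

Take the source whose outputs are the pairs $(i,l)$, $l\le k$, with weights $U_iW_l$. All determinants are at least $d_0$, and $\frac1m\sum_oP_{W^o}=PQ_k$. By Lemma~\ref{lem:ref} and \eqref{eq:near}, every $F\ge0$ supported on $[0,1]$ satisfies
\[
b_0\int_JF\le PQF(x)\le128\int_0^1F\qquad(x\in I_0).
\]
On $[0,1]$, Lebesgue measure and the rotation-invariant measure are comparable. So for small enough $u$ the hypothesis of Lemma~\ref{lem:transfer} holds for every $N$.

If the contrast were zero, the two row sums of $U_1W_l$ would have the same ratio for all $l\le k$. Then $W_1,\dots,W_k$ would lie in a hyperplane, which equidistribution excludes for large $k$.

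\emph{(ii)} Let $\omega$ put mass $1/R$ on the left endpoint of each cell. Then $P_W$ is an $R\times R$ matrix with a single $1$ in each row and zeros elsewhere. Its squared norm is its largest column sum, so \eqref{eq:g} gives
\[
\|P_W\|\le\Lambda(W):=(1+16/|\det W|)^{1/2}.
\]
The function $\Lambda$ is integrable on the cube, because $\vol\{|\det W|\le u\}\le2u$. Choose $d_1>0$ with $\Ex[\Lambda(W)\mathbf 1\{|\det W|<d_1\}]\le\eta'/4$. By the law of large numbers, with probability tending to $1$ the outputs with $|\det W^o|<d_1$ contribute norm at most $\eta'/2$ to $\frac1m\sum_oP_{W^o}$, for all $N$ at once.

The random matrices $P_W\mathbf 1\{|\det W|\ge d_1\}$ and $P_W\mathbf 1\{W\in\Omega\}$ have norms bounded independently of $N$. By Fact~\ref{fact:bern}, both of their empirical averages are within $\eta'/2$ of their expectations, except with probability $4LNe^{-c'm}$ for some $c'=c'(\tau,\eta)>0$. The sum of these probabilities over $N\le e^{c'm/3}$ tends to zero. By Lemma~\ref{lem:ref}, the first expectation maps $F\ge0$ to a function at most $32\int F$, and the second maps it to a function at least $b_0\int_JF$. This gives the required bounds on \eqref{eq:transfer}.

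Finally, $Z_i/m\to3$ in probability, so the contrast tends in probability to the positive number $\frac16\Ex|W_{00}+W_{01}-W_{10}-W_{11}|$.
\end{proof}

\subsection{Rigidity of expanding filters}

With $\lambda$ and $b$ from Proposition~\ref{prop:exist}, put
\[
\alpha=\frac\lambda{16},\quad r_0=\Bigl\lceil\frac{16}\lambda\Bigr\rceil,\quad\zeta=\frac\alpha{100},\quad\beta=\frac{b\alpha\zeta}8,\quad\nu=\min\Bigl\{\frac\beta{6K},\frac\xi3\Bigr\},\quad\eta=b\nu^2 .
\]
These depend only on $\tau$. In this subsection the source has contrast $\chi>0$ and is $(\lambda,b,\eta)$-expanding at precision $N$. We take $N$ large enough, in terms of $\tau$, that $N\ge50r_0$, that $|X|\ge N/4$, and that at most $3\xi N$ integers of $(N/3-1,2N/3]$ lie outside $X$. Let $\ell=\lceil\log_2N\rceil$.

Markov's inequality applied to (E1) and (E2) gives two properties.
\begin{itemize}
\item[(U)] If $E\subset\cS_N$ and $|E|\le3\nu N$, then at most $|E|/3$ states $s$ have $\Pro[s\cdot o\in E]\ge\beta$.
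\item[(L)] If $E\subset X$ and $|E|\ge\nu N$, then all but at most $\nu N$ states $s\in X$ have $\Pro[o\text{ splits }s\text{ into }E]\ge b|E|/N$.
\end{itemize}
For (U), take $F=\mathbf 1_E$. Then $K\|F\|_1\le\beta/2$, so there are at most $4\eta^2|E|/\beta^2$ such states. For (L), there are at most $\eta^2N/(b\nu)^2$ exceptions.

Let $S_t=s_{B_N}(H_t)$. The next lemma compares its law with the counting measure.

\begin{lemma}\label{lem:occ}
Let $t\ge\ell$.
\begin{enumerate}
\item $\Pr[S_t\in E]\le5K\sqrt{|E|/N}$ for every $E\subset\cS_N$.
\item If $G\subset X$ and $|X\setminus G|\le3\nu N$, then $\Pr[S_t\notin G]\le\tau/4$.
\item If $E\subset X$ and $|E|\ge\nu N$, then $\Pr[S_{t+1}\in E]\ge b\nu/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_t(s)=N\Pr[S_t=s]$. Given any history, each output has probability at most $2/m$. So for $F\ge0$ and every $t$, (E1) and the Cauchy--Schwarz inequality give
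\[
\Ex F(S_{t+1})\le2\,\Ex\,\Ex_oF(S_t\cdot o)\le2K\|F\|_1+2\eta\|\rho_t\|_2\|F\|_2 .
\]
Taking $F=\rho_{t+1}$ and using $\|F\|_1\le\|F\|_2$, we obtain $\|\rho_{t+1}\|_2\le2K+\frac12\|\rho_t\|_2$. Since $\|\rho_0\|_2=\sqrt N$, we have $\|\rho_t\|_2\le5K$ for $t\ge\ell$. This implies the first claim.

For $t\ge1$ the state lies in $(N/3-1,2N/3]$, and at most $4\xi N$ such integers lie outside $G$. The second claim follows, as $5K\sqrt{4\xi}=\tau/4$.

By the second claim, with probability at least $\frac12$ the state $S_t$ lies in $X$ and is not an exception in (L). Each output has conditional probability at least $1/(2m)$, which gives the third claim.
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:main}
Let $\psi_0,\dots,\psi_{4\ell}$ be maps from $\cS_N$ to a set $\mathcal M$, and let $\Phi:\mathcal M\times\cO\to\mathcal M$. Suppose that there are sets $Y_0,\dots,Y_{4\ell}\subset X$, each of size at most $\nu N$, such that
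\begin{enumerate}
\item[(a)] if $j<4\ell$ and $s\in X\setminus Y_j$, then $\Pro[\psi_{j+1}(s\cdot o)\ne\Phi(\psi_j(s),o)]\le\beta$;
\item[(b)] if $s,s'\in X\setminus Y_j$ and $\psi_j(s)=\psi_j(s')$, then $|s-s'|\le N/100$.
\end{enumerate}
Then $\psi_0$ is injective on a set $G\subset X$ with $|X\setminus G|\le3\nu N$.
\end{lemma}

\begin{proof}
\emph{Step 0: a reliable core.} Let $X^\circ$ consist of the leftmost $\lfloor|X|/3\rfloor$ states of $X$, so that $|X^\circ|\ge N/20$. Let $Y^\circ$ be the set of exceptions in (L) for $E=X^\circ$. Put $Y'_{4\ell}=Y_{4\ell}\cup Y^\circ$ and, going backwards,
\[
Y'_j=Y_j\cup Y^\circ\cup\{s\in X:\Pro[s\cdot o\in Y'_{j+1}]\ge\beta\}.
\]
By (U) and induction, $|Y'_j|\le3\nu N$ for every $j$. Let $G_j=X\setminus Y'_j$. Write $s\sim_js'$ if $s,s'\in G_j$ and $\psi_j(s)=\psi_j(s')$. We refer to $j$ as the level.

For $j<4\ell$ and $s\in G_j$, call $o$ \emph{bad for $s$} if $s\cdot o\in Y'_{j+1}$ or $\psi_{j+1}(s\cdot o)\ne\Phi(\psi_j(s),o)$. At most a fraction $2\beta$ of the outputs is bad for $s$, while at least a fraction $b/20\ge5\beta$ splits $s$ into $X^\circ$. The definitions give the following rule, which includes the case $s=s'$:
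\begin{equation}\label{eq:rule}
\begin{gathered}
\text{if $s\sim_js'$, the output $o$ is bad for neither, and $s\cdot o,\,s'\cdot o\in X$,}\\
\text{then $s\cdot o\sim_{j+1}s'\cdot o$.}
\end{gathered}
\end{equation}
We claim that $G=G_0$ works. Suppose instead that two distinct states are equivalent at level $0$.

\emph{Step 1: one adjacent pair.} Let $s\sim_js'$ with $s<s'$. Choose $o$ that splits $s$ into $X^\circ$ and is bad for neither state. Since $0<f_o'\le\frac12$,
\[
1\le s'\cdot o-s\cdot o\le\lceil(s'-s)/2\rceil\le|X|/2 .
\]
Hence $s'\cdot o\in X$, and \eqref{eq:rule} applies. Repeating this, we reach a level $j\le\ell$ at which the set $A_j=\{s:s\sim_js+1\}$ is nonempty.

\emph{Step 2: many adjacent pairs.} Let $s\in A_j$. If $o$ splits $s$ into $X^\circ$ and is bad for neither $s$ nor $s+1$, then $s\cdot o\in A_{j+1}$. Thus $\Pro[s\cdot o\in A_{j+1}]\ge\beta$. By (U), either $|A_{j+1}|>\nu N$ or $|A_{j+1}|\ge3|A_j|$. So $|A_j|>\nu N$ at some level $j\le2\ell$.

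\emph{Step 3: almost all adjacent pairs.} For this $j$, let $E=\{y\in X:y+1\in X,\ y\notin A_{j+1}\}$. Suppose that $|E|\ge\zeta N$. By (L), some $s\in A_j$ is split into $E$ by a fraction at least $b\zeta>4\beta$ of the outputs. One of them is bad for neither $s$ nor $s+1$, contradicting \eqref{eq:rule}. Hence $|E|<\zeta N$.

Call $s$ \emph{$(r,\theta)$-typical at level $i$} if $s\in G_i$, $s+r\in X$, and all but at most $\theta r$ of the states $s+1,\dots,s+r$ are equivalent to $s$ at level $i$. If $s,s+r_0\in X$ and none of $s,\dots,s+r_0-1$ lies in $E$, then $s$ is $(r_0,\alpha)$-typical at level $j+1$. Since $r_0\zeta<1/50$, the number of such states is at least $N/4-r_0-r_0\zeta N>\nu N$.

\emph{Step 4: doubling the scale.} We show that if $r_0\le r\le N/50$ and more than $\nu N$ states are $(r,\alpha)$-typical at a level $j<4\ell$, then more than $\nu N$ states are $(2r,\alpha)$-typical at level $j+1$.

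Put $r'=\lfloor\lambda r\rfloor\ge16$, so that $2\alpha r\le r'/4$. Let
\[
E=\{y\in X:\ y+r'\in X\text{ and $y$ is not $(r',\tfrac14)$-typical at level $j+1$}\}.
\]
Suppose that $|E|\ge\zeta N$. By (L), some $s$ that is $(r,\alpha)$-typical at level $j$ is split into $E$ by a fraction at least $b\zeta$ of the outputs. By Markov's inequality, at most a fraction $2\beta/\alpha$ of the outputs is bad for more than $\alpha r$ of those states among $s+1,\dots,s+r$ that are equivalent to $s$. Since $2\beta+2\beta/\alpha<b\zeta$, some $o$ splits $s$ into $E$, is not bad for $s$, and is bad for at most $\alpha r$ of those states.

Let $y=s\cdot o$, which lies in $E\cap G_{j+1}$. The map $z\mapsto z\cdot o$ has increments $0$ or $1$, and $(s+r)\cdot o\ge y+r'$. So each of $y+1,\dots,y+r'$ is the image of one of $s+1,\dots,s+r$. By \eqref{eq:rule}, all but at most $2\alpha r\le r'/4$ of them are equivalent to $y$ at level $j+1$. This contradicts $y\in E$. Hence $|E|<\zeta N$.

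We now work at level $j+1$. If two $(r',\frac14)$-typical states are at distance less than $r'/2$, their windows share more than $r'/2$ states. One of these is equivalent to both, so the two states are equivalent. Consider $y\in X\setminus E$ such that $y+3r\in X$ and at most $2\alpha r$ of $y+1,\dots,y+2r$ lie in $E$. The elements of $\{y,\dots,y+2r\}\setminus E$ are $(r',\frac14)$-typical, and consecutive ones are at distance at most $2\alpha r+1<r'/2$. They are therefore all equivalent, and $y$ is $(2r,\alpha)$-typical.

By double counting, at most $|E|/\alpha$ states $y$ have more than $2\alpha r$ elements of $E$ among the next $2r$ states. So the number of $(2r,\alpha)$-typical states is at least
\[
N/4-3r-\zeta N-\zeta N/\alpha>N/10>\nu N .
\]

\emph{Conclusion.} After at most $\ell$ applications of Step 4, at a level at most $3\ell+1$, some state is $(r,\alpha)$-typical with $r>N/50$. It is equivalent to a state at distance at least $(1-\alpha)r>N/100$, contradicting (b).
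\end{proof}

We now pass from homomorphisms to Lemma~\ref{lem:main}. Given a transducer $M$, let $\Phi(z,o)$ be a state $z'$ maximizing $\kappa_M(z',o\mid z)$. Let $\mu$ be any law on outputs, let $o\mapsto z_o$ be any assignment of states of $M$, and let $\tilde\mu$ be the law of $(z_o,o)$ under $\mu$. Then
\begin{equation}\label{eq:mismatch}
\mu\{o:z_o\ne\Phi(z,o)\}\le2\,\|\tilde\mu-\kappa_M(\cdot,\cdot\mid z)\|_\TV .
\end{equation}
Indeed, each such $o$ contributes at least $|\mu(o)-\kappa_M(z_o,o\mid z)|+\kappa_M(\Phi(z,o),o\mid z)\ge\mu(o)$ to the $\ell_1$ distance.

Let $\phi_0,\phi_1,\ldots$ be maps from $\cS_N$ to the states of $M$, and put
\[
e_t(s)=\bigl\|(\phi_{t+1}\times\id)_*\kappa_{B_N}(\cdot,\cdot\mid s)-\kappa_M(\cdot,\cdot\mid\phi_t(s))\bigr\|_\TV,\qquad\delta_1=\frac{\chi\beta b\nu}{20}.
\]
Call a time $t$ \emph{accurate} if $t>\ell$ and $\Ex\,e_t(S_t)\le\delta_1$.

\begin{lemma}\label{lem:window}
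Let $t\ge\ell$ and $C\ge(20K/\tau)^2$. Suppose either that $t,\dots,t+4\ell$ are all accurate, or that all the maps $\phi_i$ coincide and some time is accurate. Then $\phi_t$ is injective on a set $G$ with $\Pr[S_t\notin G]\le\tau/4$, and $\Pr[\phi_t(S_t)\in D]\le\tau/2$ whenever $|D|\le N/C$. In the second case $G$ does not depend on $t$.
\end{lemma}

\begin{proof}
For an accurate time $i$, let $Y^{(i)}=\{s\in X:e_i(s)>\chi\beta/4\}$. If $|Y^{(i)}|\ge\nu N$, then Lemma~\ref{lem:occ} gives $\Ex\,e_i(S_i)\ge\chi\beta b\nu/16>\delta_1$. Hence $|Y^{(i)}|<\nu N$.

For $s\in X\setminus Y^{(i)}$, inequality \eqref{eq:mismatch} and $p(o\mid x)\ge1/(2m)$ give
\[
\Pro[\phi_{i+1}(s\cdot o)\ne\Phi(\phi_i(s),o)]\le4e_i(s)\le\beta .
\]
If two such states $s,s'$ have the same image, comparing output marginals gives $\chi|s-s'|/N\le e_i(s)+e_i(s')\le\chi\beta/2$, so $|s-s'|\le N/100$.

In the first case, apply Lemma~\ref{lem:main} with $\psi_j=\phi_{t+j}$ and $Y_j=Y^{(t+j)}$. In the second, apply it with $\psi_j=\phi_i$ and $Y_j=Y^{(i)}$ for a single accurate $i$. At most $|D|$ elements of the resulting set $G$ are mapped into $D$. By Lemma~\ref{lem:occ}, $\Pr[S_t\notin G]\le\tau/4$ and $\Pr[\phi_t(S_t)\in D]\le\tau/4+5K/\sqrt C\le\tau/2$.
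\end{proof}

\subsection{Deferred proofs}

Let $\cI_*$ be the source of Proposition~\ref{prop:exist}(i) for the value of $\eta$ fixed above. In case (ii) of Theorem~\ref{thm:rigid} we work on the event of Proposition~\ref{prop:exist}(ii). In both cases $\chi$ and $\delta_1$ are bounded below in terms of $\tau$. We take $C$ large enough, and $c$ and $\delta_0$ small enough, for the finitely many requirements below.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We may assume that $n\ge2(\ell+1)/\tau$ and $\delta_0\le\delta_1/2$. Put $\phi_t=\phi$ for all $t$. More than half of the times $t<n$ exceed $\ell$, and the average of $\Ex\,e_t(S_t)$ over $t<n$ is at most $\delta_1/2$. So some time is accurate, and Lemma~\ref{lem:window} applies at every $t\ge\ell$. The earlier times have total weight at most $\tau/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $D$ be the image of the smaller predictor. By Theorem~\ref{thm:rigid}, the two abstract states agree with probability at most $\tau<1-\delta_0$. For the last claim take $B_{N'}$ and $B_N$, with $N'=\lceil\sqrt{18/\varepsilon}\,\rceil$ and $N=\lceil CN'\rceil$. Both have excess loss at most $\varepsilon$ by Lemma~\ref{lem:basic}, and $N\le1/\varepsilon$ for small $\varepsilon$.
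\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
For each state $z$ of the predictor, the beliefs $x$ with $\|p(\cdot\mid x)-\mu(\cdot\mid z)\|_\TV\le\chi/N$ form a set of diameter at most $2/N$. If the true belief at time $t$ lies in one of these sets, then by Lemma~\ref{lem:basic} the state $S_t$ lies in a fixed set of at most $7N/C$ integers. For $t\ge\ell$ this has probability at most $5K\sqrt{7/C}\le\frac12$, by Lemma~\ref{lem:occ}. Otherwise Pinsker's inequality bounds the divergence below by $2\chi^2/N^2$. At least half of the times satisfy $t\ge\ell$, so the excess loss is at least $\chi^2/(2N^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minima}]
Let $0<\delta<\min\{\delta_1,1/(4m)\}$. Take $N$ large, and put $N_1=N$, $N_2=\lfloor N/C\rfloor$ and $n=6\ell$. Let $T_i$ be the clocked predictor that performs its first $n$ updates as $B_{N_i}$ does, and afterwards applies the maps $f_o$ to its belief without rounding. Let $\cJ_i$ be its interface. It has full support, as does $\cI_*$.

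The belief of $T_i$ is always within $2/N_i$ of the true one. Starting after any history, couple the outputs of $\cJ_i$ and $\cI_*$. Each of the at most $n$ remaining rounded steps causes a disagreement with probability at most $2/N_i$. After these steps, both futures are generated by the source from beliefs within $2/N_i$ of each other. Hence $d_{\mathrm{res}}(\cI_*,\cJ_i)\le2(n+1)/N_i$, which tends to zero as $N\to\infty$.

Suppose that $M$ receives $\delta$-reductions from both $\mathsf E(\cJ_i)$. Each $T_i$ has an exact reduction to $\mathsf E(\cJ_i)$, and errors add under composition \cite[Propositions 1 and 2]{cif}. So $M$ receives $\delta$-reductions from both $T_i$. Since $\delta<\frac12$, they send the two initial states to the same state. Since $\delta<1/(4m)$, inequality \eqref{eq:mismatch} shows that both follow the transitions $\Phi$ exactly. Therefore they agree after every history.

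Let $\phi_t$, for $t\le n$, be the reduction of $T_1$ restricted to time $t$. The times $\ell+1,\dots,5\ell+1$ are all accurate. But $\phi_{\ell+1}(S_{\ell+1})$ always lies in the image of the states of $T_2$ of time $\ell+1$, a set of size at most $N/C$. This contradicts Lemma~\ref{lem:window}. The last claim follows from $(1-\gamma)d_\gamma\le d_\infty\le d_{\mathrm{res}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Put $\rho=1/(k|\cO|)$ and $z=\varepsilon^{1/3}$. For $\theta$ uniform in $[0,1)$ and any fixed $x$, the number $x/\rho+\theta$ is within $z$ of an integer with probability at most $2z$. So we can fix $\theta$, independently of any predictor, such that
\begin{equation}\label{eq:shift}
\Pr\bigl[\cI(o\mid H,a)/\rho+\theta\text{ is within $z$ of an integer for some }(a,o)\bigr]\le2z|\Sigma| .
\end{equation}

\emph{The target.} Let $s$ be a state of a clocked predictor $T$, with time $t$. Its \emph{table} is the list of integers $\lfloor\mu(o\mid s,a)/\rho+\theta\rfloor$ for $(a,o)\in\Sigma$. A symbol is \emph{kept} if its entry is at least $2$. Kept symbols have $\mu(o\mid s,a)>\rho$, and the others have $\mu(o\mid s,a)<2\rho$. Define, by backward recursion on $t$,
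\[
\phi_T(s)=\begin{cases}
\bot&\text{if }t\ge n,\\
(t,\text{table of }s)&\text{if $t<n$ and $k$ divides $t+1$},\\
\bigl(t,\text{table of }s,(\phi_T(s\cdot\sigma))_{\sigma\text{ kept}}\bigr)&\text{otherwise.}
\end{cases}
\]
Only finitely many values arise over all clocked predictors. They are the states of $M$. For each value choose one pair $(T',s')$ attaining it, and give that value the kernel $(\phi_{T'}\times\id)_*\kappa_{T'}(\cdot,\cdot\mid s',a)$. Let $T_*$ be the clocked predictor whose states are the histories and whose output laws are those of $\cI$, chosen arbitrarily after null histories. The initial state of $M$ is the image of the empty history under $\phi_{T_*}$.

\emph{The homomorphism error.} Suppose that $t<n$ and $k$ does not divide $t+1$. Then $s$ and the representative of $\phi_T(s)$ have the same table. On a kept symbol their probabilities differ by less than $\rho$ and their successors have the same image. On any other symbol both probabilities are less than $2\rho$. Hence $\err_{\phi_T}(s,a)\le2\rho|\cO|=2/k$. The remaining times $t<n$ have weight at most $1/k$, so $\phi_T$ is a global $(3/k)$-homomorphism.

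\emph{Agreement.} Let $T$ have excess loss at most $\varepsilon$. Let $u_t$ be the probability that $T$ and $T_*$ have different tables after $H_t$, and $v_t$ the probability that their images in $M$ differ. Outside the event in \eqref{eq:shift}, different tables require an output probability that is wrong by at least $z\rho$. By the inequalities of Pinsker and Markov,
\[
\frac1n\sum_{t<n}u_t\le2z|\Sigma|+\frac{|\cA|\,\varepsilon}{2z^2\rho^2}\le3k^2|\Sigma|^2z .
\]
We have $v_n=0$, and $v_t=u_t$ when $t<n$ and $k$ divides $t+1$. At any other time $t<n$, suppose that the tables agree after a history $h$ of positive probability but the images differ. Then the images differ after $h\sigma$ for some kept $\sigma=(a,o)$. This symbol is kept for $T_*$, so $\cI(o\mid h,a)\ge q$, and
\[
\Pr[H_{t+1}=h\sigma]\ge(q/|\cA|)\Pr[H_t=h].
\]
Hence $v_t\le u_t+(|\cA|/q)\,v_{t+1}$. Iterating inside each block of $k$ times gives
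\[
\frac1n\sum_{t<n}v_t\le k\Bigl(\frac{|\cA|}q\Bigr)^k\cdot3k^2|\Sigma|^2z\le\frac1k .
\]
So any two members of the family disagree with probability at most $2/k$.

For small $\varepsilon$ the hypothesis holds with $k$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If $p_0>0$, it holds with $k$ of order $\log(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clocklower}]
We may assume that $\delta_0/\log N\le\tau\delta_1/(20\ell)$ and $n\ge24\ell/\tau$. Suppose that a common reduction exists. Let $\phi$ be its map on $B_N^{\mathrm{clk}}$, and put $\phi_t=\phi(\cdot,t)$.

At most $\tau n/(20\ell)$ times $t<n$ have $\Ex\,e_t(S_t)>\delta_1$. Each lies in at most $5\ell$ of the windows $\{t,\dots,t+4\ell\}$. At most $6\ell$ further windows with $t<n$ contain a time that is at most $\ell$ or at least $n$. So the first case of Lemma~\ref{lem:window} applies to all but at most $\tau n/2$ times $t<n$. At each such time, take $D$ to be the image of the states of the other predictor with time $t$. The two abstract states then agree with overall probability at most $\tau/2+\tau/2=\tau$, a contradiction.

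For the last claim, the lower bound follows by taking $B_{N'}^{\mathrm{clk}}$ and $B_N^{\mathrm{clk}}$, with $N'$ and $N$ as in the proof of Corollary~\ref{cor:main}. The upper bound is Theorem~\ref{thm:clock} with $p_0=1/(2m)$.
\end{proof}

\end{document}
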